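# Density Estimation for Random Effects Models driven by a Small Noise of Unknown Law

Claude

*Autonomous unpublished manuscript*

**Abstract** We observe $n$ independent solutions of $dX(t)=S(X(t),\psi)\,dt+\varepsilon\,dB(t)$, $X(0)=0$, on a fixed interval. The drift is known and smooth, and the random effect $\psi\in\mathbb R^d$ has a compactly supported density $f$ of smoothness $\delta>1\vee(d/2)$. The law of the process $B$ is unknown. It is independent of $\psi$ and satisfies a moment bound, but need not be Gaussian or centered. Under identifiability and curvature conditions on the noiseless trajectories, we construct an estimator of $f$ with mean integrated squared error $\mathcal O(n^{-2\delta/(2\delta+d)}+\varepsilon^{2\delta})$. This rate is minimax when $n$ is at most polynomial in $1/\varepsilon$. For $d=1$, $\delta\ge2$ and analytic dissipative drifts that are strongly monotone in the effect, the conditions fail exactly when $S(z,u)=S_1(z)+S_2(u)$. In that case $\varepsilon^{2\delta}$ must be replaced by $\varepsilon^2$, or by $\varepsilon^4$ if the noise is centered.

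**Keywords** Stochastic differential equation, Random effect, Unknown noise, Kernel estimator, Minimax rate

**AMS 2010 subject classifications** 62G07, 62M09, 62C20

## 1. Introduction

Brownian, fractional, sub-fractional and weighted fractional Brownian motions are all used to describe the noise in repeated measurements. In applications one seldom knows which of them, if any, is correct. This matters for stochastic differential equations with random effects (**SDERE**), where the variability between subjects has to be separated from the variability caused by the noise.

The density $f$ of the random effects is usually estimated in two stages. Each effect is estimated from its own trajectory, and the estimates are then smoothed [1–5]. Ennaji, El Maroufy and El Omari [6] apply this method to a nonlinear dissipative drift with weighted fractional noise of size $\varepsilon$. For a density of smoothness $\delta$ and large enough $n$, they bound the risk by $\mathcal O(\varepsilon^{2\delta/(2\delta+3)})$, and they propose to study other noises and multidimensional effects. Their estimator uses the noise model only through its tuning parameters. This raises the question of how well $f$ can be estimated with no noise model at all.

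The obstacle is that the first-stage errors blur $f$, and the usual corrections require information about them. Jochmans and Weidner [7] remove the leading bias by means of error variances or a split panel. Corrections of high order are available when the likelihood is specified [8]. Deconvolution with an unknown error law relies on structure such as independent replicates [9], a nonlinear regression with mutually independent errors [10], or a noise vector made of two independent blocks [11]. A general noise process has none of these.

We show that the dynamics can supply the missing information. To first order, the residual of a subject with effect $u$ reveals its noise path, except for the component along a direction $g_u$ in path space. That component is the one which corrupts the estimate of $u$. If $g_u$ turns as $u$ varies, what is hidden for one subject is visible for others, and the moments of the noise can be recovered.

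For smooth drifts, compactly supported densities of smoothness $\delta>1\vee(d/2)$, and noise that is independent of the effects and has enough moments, we prove the following.

- If the noiseless trajectory identifies the effect and $g_u$ turns (conditions $\mathbf H_2$ and $\mathbf H_3$ below), then $f$ can be estimated with risk $\mathcal O(n^{-2\delta/(2\delta+d)}+\varepsilon^{2\delta})$. Neither $\varepsilon$ nor the noise law is used.
- Suppose also that $n\le\varepsilon^{-A}$ for a fixed $A$. Then this rate is minimax, and smooth population averages can be estimated, to first order, as if the effects were observed.
- For $d=1$, $\delta\ge2$ and analytic drifts with the monotonicity properties of [6], the only exceptions are the drifts $S_1(z)+S_2(u)$. We determine their minimax rate too.

For $d=1$ we thus reach the rate of a directly observed sample as soon as $\varepsilon\le n^{-1/(2\delta+1)}$. The bound in [6] reaches it when $\varepsilon\le n^{-(2\delta+3)/(2\delta+1)}$, although it allows less smooth drifts and unbounded effects. We know of no earlier bias correction of arbitrary order for a noise process whose mean, distribution and dependence are all unknown.

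Two ingredients have classical antecedents. Expansions in the moments of a small error go back at least to Chesher [12], and Evdokimov and Zeleneev [13] treat these moments as nuisance parameters in parametric models. Recovering moments from varying projections is the idea behind the results of Rényi [14] and of Beran and Hall [15]. Here the projections act on path space, depend on the unobserved effect, and are only the leading terms of a nonlinear expansion.

Section 2 describes the noise. Section 3 defines the estimator and states the results. Section 4 gives examples and Section 5 concludes. The proofs are in the Appendix.

We write $\|\cdot\|_a$ for the norm of the Sobolev space $H^a(\mathbb R^d)$, defined by the Fourier weight $(1+|\xi|^2)^{a/2}$, and use it also for Hilbert-valued functions. We put $\|\cdot\|=\|\cdot\|_0$, while $\|\cdot\|_\infty$ is the supremum norm. Positive constants $c,C$, including those implicit in $\asymp$, do not depend on $n$, $\varepsilon$, $f$ or the noise law.

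## 2. The driving noise

Fix $T>0$. Let $E$ be the space of càdlàg functions on $[0,T]$ vanishing at $0$, with the supremum norm and the $\sigma$-field generated by evaluations. For $p\ge2$, let $\mathcal B_p$ be the set of all laws of $E$-valued processes $B$ such that

$$\mathbb E\|B\|_\infty^p\le1 .$$

Let $\mathcal B_p^0$ and $\mathcal B_p^G$ be the subsets of centered laws and of centered Gaussian laws. After multiplication by a constant, $\mathcal B_p$ contains every continuous Gaussian process starting at $0$, including the weighted fractional Brownian motions used in [6]. The same holds for Lévy processes with a finite $p$-th moment.

For a law $\nu$ on a bounded subset of $E$, define the moment functions

$$m_k(\nu)=\int\omega^{\otimes k}\,\nu(d\omega),\qquad \omega^{\otimes k}(t_1,\dots,t_k)=\omega(t_1)\cdots\omega(t_k).$$

A nonlinear drift involves their values on diagonals, so we need a norm that controls these values. For a partition $\pi$ of $\{1,\dots,k\}$, consider the points of $[0,T]^k$ whose coordinates agree within each block. Identify this set with $[0,T]^{|\pi|}$ and let $\lambda_\pi$ be its Lebesgue measure. Put

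$$\lambda_k=\sum_\pi\lambda_\pi,\qquad \mathcal H_k=\mathbb L^2(\lambda_k),\qquad \mathcal H_0=\mathbb R,$$

and denote the norm of $\mathcal H_k$ by $|\cdot|_k$.

Let $a$ be a bounded Borel function and let $i_1,\dots,i_j\in\{1,\dots,k+k'\}$, with repetitions allowed. The operator

$$(\mathcal Cm)(t_1,\dots,t_k)=\int_{[0,T]^{k'}}a(t_1,\dots,t_{k+k'})\,m(t_{i_1},\dots,t_{i_j})\,dt_{k+1}\cdots dt_{k+k'}\tag{1}$$

satisfies

$$|\mathcal Cm|_k\le C\|a\|_\infty|m|_j .\tag{2}$$

This follows from the Cauchy–Schwarz inequality, because $t\mapsto(t_{i_1},\dots,t_{i_j})$ maps each $\lambda_\pi\otimes\mathrm{Leb}^{\otimes k'}$ to a constant multiple of one of the summands of $\lambda_j$.

## 3. Main results

We observe

$$X^i(t)=\int_0^tS(X^i(v),\psi_i)\,dv+\varepsilon B^i(t),\qquad 0\le t\le T,\quad i=1,\dots,n,\tag{3}$$

where $\varepsilon\in(0,1]$. The $\psi_i$ are i.i.d. with density $f$, the $B^i$ are i.i.d. with law in $\mathcal B_p$, and the two sequences are independent.

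Fix a closed cube $I\subset\mathbb R^d$ and $\delta>1\vee(d/2)$. Let $l$ be the largest integer strictly below $\delta$. The Nikol'ski class $\mathcal F$ consists of the densities on $\mathbb R^d$ that are supported in $I$ and satisfy

$$\|\partial^\alpha f(\cdot+y)-\partial^\alpha f\|\le L|y|^{\delta-l},\qquad |\alpha|=l,\quad y\in\mathbb R^d.\tag{4}$$

We take $L$ large enough that some density $f_0\in C_c^\infty(\operatorname{int}I)$ satisfies (4) with $L/2$.

- $\mathbf H_1$ **(Regularity).** For some open set $U\supset I$, the drift $S$ is $C^\infty$ on $\mathbb R\times U$ and $\partial_zS$ is bounded above there.

Under $\mathbf H_1$, the equation $X=\int_0^\cdot S(X,u)\,dv+\omega$ has a unique solution $X(u,\omega)$ for all $u\in U$ and $\omega\in E$. Explosion is excluded because $Y=X-\omega$ satisfies $|Y|'\le C|Y|+|S(\omega,u)|$ almost everywhere. Define

$$x_u=X(u,0),\qquad g_u(t)=\int_0^t(\nabla_uS)(x_u(v),u)\,dv\in\mathbb R^d,$$

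where the gradient is taken in the second argument of $S$.

Call $u$ *curved* if there is a bounded Borel function $w$ such that the map $y\mapsto\int_0^Tw(t)g_y(t)\,dt$ vanishes at $u$ and has an invertible Jacobian there. For $d=1$, this means that $\partial_ug_u$ is not a multiple of $g_u$.

- $\mathbf H_2$ **(Identifiability without noise).** The map $u\mapsto x_u$ is injective on $I$, and $\partial_{u_1}x_u,\dots,\partial_{u_d}x_u$ are linearly independent for each $u\in I$.
- $\mathbf H_3$ **(Curvature).** The curved points are dense in $I$.

### 3.1. Estimation of the density of the random effects

Fix an integer $s\ge0$ and put

$$\beta=s+\delta,\qquad N=s+l .$$

Errors will be measured in $H^{-s}$. The choice $s=0$ gives the $\mathbb L^2$-risk, and larger values serve for population averages.

By compactness, $\mathbf H_2$ remains true on a slightly larger closed cube $I_2\subset U$. Choose a closed cube $I_1$ with $I\subset\operatorname{int}I_1$ and $I_1\subset\operatorname{int}I_2$. The first stage is the minimum distance estimator (see [16]), together with its residual:

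$$\widehat\psi_i\in\arg\min_{y\in I_2}\int_0^T(X^i-x_y)^2dt,\qquad \widehat R_i=X^i-\int_0^\cdot S(X^i,\widehat\psi_i)\,dv .$$

We choose the minimizer measurably, and replace $\widehat R_i$ by $0$ if $\|\widehat R_i\|_\infty>1$. Let $\Psi(u,\omega)$ and $R(u,\omega)$ denote these two statistics computed from the path $X(u,\omega)$.

**Lemma 1.** *Assume $\mathbf H_1$ and $\mathbf H_2$, and prescribe an order of differentiation. There is $r\in(0,1)$ such that, for $u$ near $I_1$ and $\|\omega\|_\infty\le r$, the maps $\Psi$ and $R$ are smooth and have bounded derivatives up to that order. On this set the residual is not truncated and $\|D_u\Psi-\mathrm{Id}\|\le1/2$. Moreover, $\Psi(u,0)=u$, $R(u,0)=0$ and*

$$D_\omega R(u,0)\,\omega=\Pi_u\omega:=\omega-g_u\cdot\int_0^Tw_u(t)\omega(t)\,dt,\tag{5}$$

*where $w_u(t)\in\mathbb R^d$ is bounded together with each of its derivatives in $u$.*

We fix such an $r$, for an order that is large in terms of $s$, $\delta$ and $d$. Let $\mathcal N$ be the set of laws on $\{\|\omega\|_\infty\le r\}$, and put

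$$\sigma(\nu)=\Big(\int\|\omega\|_\infty^\beta\,\nu(d\omega)\Big)^{1/\beta}.$$

For $\varphi\in\mathbb L^2$ supported in $I_1$ and $\nu\in\mathcal N$, define $q_k(\varphi,\nu):\mathbb R^d\to\mathcal H_k$ by requiring that, for all test functions $\phi$,

$$\int\phi(y)\,q_k(\varphi,\nu)(y)\,dy=\iint\phi(\Psi(u,\omega))\,R(u,\omega)^{\otimes k}\varphi(u)\,du\,\nu(d\omega).$$

Thus $q_0(f,\nu)$ is the density of $\widehat\psi_i$ when $\varepsilon B$ has law $\nu$. Put $\widetilde q_0(\varphi,\nu)=q_0(\varphi,\nu)-\varphi$ and $\widetilde q_k=q_k$ for $k\ge1$. The function $\widetilde q_0(f,\nu)$ is the bias to be removed.

Let $G_h$ be the kernel whose Fourier transform is the indicator of $\{|\xi|\le1/h\}$.

**Lemma 2.** *Assume $\mathbf H_1$ and $\mathbf H_2$. For $0\le k\le N$, $f\in\mathcal F$, $\nu\in\mathcal N$ and $0<h\le1$,*

$$\|\widetilde q_k(\varphi,\nu)\|_{-s}\le C\sigma(\nu)\|\varphi\|_{1-s},\tag{6}$$

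$$\|q_k(f,\nu)-G_h\star q_k(f,\nu)\|_{-s}\le Ch^\beta,\tag{7}$$

$$\Big\|\widetilde q_k(f,\nu)-\sum_{j=k\vee1}^N\mathcal L_{kj}(f)\,m_j(\nu)\Big\|_{-s}\le C\sigma(\nu)^\beta.\tag{8}$$

*The linear operators $\mathcal L_{kj}(f)$ do not depend on $\nu$ and satisfy $\|\mathcal L_{kj}(f)m\|_{-s}\le C|m|_j$. For $k\ge1$,*

$$(\mathcal L_{kk}(f)m)(y)=f(y)\,\Pi_y^{\otimes k}m .$$

The system (8) is triangular in the unknown moments. Curvature allows us to invert its diagonal.

**Lemma 3.** *Assume $\mathbf H_1$–$\mathbf H_3$. For $1\le k\le N$, $f\in\mathcal F$ and every bounded symmetric Borel function $m$ on $[0,T]^k$,*

$$|m|_k\le C\|\mathcal L_{kk}(f)m\|_{-s}.$$

**Proposition 1.** *Assume $\mathbf H_1$–$\mathbf H_3$. For $f,f'\in\mathcal F$ and $\nu,\nu'\in\mathcal N$, put*

$$D_k=\|q_k(f,\nu)-q_k(f',\nu')\|_{-s},\qquad D=\sum_{k=1}^ND_k+\sigma(\nu)^\beta+\sigma(\nu')^\beta .$$

*For every $\eta>0$,*

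$$\|\widetilde q_0(f,\nu)-\widetilde q_0(f',\nu')\|_{-s}\le\eta\|f-f'\|_{-s}+C_\eta D.\tag{9}$$

*In particular, $\|f-f'\|_{-s}\le 2D_0+CD$.*

We estimate the functions $q_k$ by

$$\widehat q_{k,h}(y)=\frac1n\sum_{i=1}^nG_h(y-\widehat\psi_i)\,\widehat R_i^{\otimes k}.$$

For $k=0$ this is the ordinary two-stage kernel estimator. Put $h_n=n^{-1/(2\delta+d)}$. Given a weight $\Lambda\ge1$, define on $[h_n,1]\times\mathcal F\times\mathcal N$ the criterion

$$\Gamma(h,f',\nu')=\|\widehat q_{0,h}-G_h\star q_0(f',\nu')\|_{-s}+\Lambda\Big(\sum_{k=1}^N\|\widehat q_{k,h}-G_h\star q_k(f',\nu')\|_{-s}+h^\beta+\sigma(\nu')^\beta\Big).$$

Our estimator $(\widehat h,\widehat f,\widehat\nu)$ is a minimizer of $\Gamma$ up to $1/n$. The criterion is continuous in $(h,q_0,\dots,q_N,\sigma)$, which ranges over a separable metric space. The search can therefore be restricted to a fixed countable set, and the choice is then measurable. The construction uses neither $\varepsilon$ nor the law of $B$.

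### 3.2. Risk bounds

**Theorem 1.** *Assume $\mathbf H_1$–$\mathbf H_3$ and $p\ge2\vee(s+\delta+d/2)$, and take $\Lambda=1$. For all $n\ge1$, $\varepsilon\in(0,1]$, $f\in\mathcal F$ and all noise laws in $\mathcal B_p$,*

$$\mathbb E\|\widehat f-f\|_{-s}^2\le C\big(\rho_n+\varepsilon^{2(s+\delta)}\big),\qquad \rho_n=\frac1n\int_{|\xi|\le1/h_n}(1+|\xi|^2)^{-s}d\xi .$$

*In particular, for $s=0$,*

$$\mathbb E\|\widehat f-f\|^2\le C\big(n^{-2\delta/(2\delta+d)}+\varepsilon^{2\delta}\big).$$

The next result covers population averages, such as the moments of $\psi$.

**Theorem 2.** *Assume $\mathbf H_1$–$\mathbf H_3$ and fix $A>0$. Choose $s>d/2$ with $2(s+\delta)>A$, assume $p\ge s+\delta+d/2$, and take $\Lambda=\log n$. For $\phi\in C^\infty(\mathbb R^d)$, put*

$$\widehat\mu_\phi=\frac1n\sum_{i=1}^n\phi(\widehat\psi_i)-\int\phi\,\widetilde q_0(\widehat f,\widehat\nu).$$

*If $n\to\infty$ with $n\le\varepsilon^{-A}$, then, uniformly over $\mathcal F\times\mathcal B_p$,*

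$$\widehat\mu_\phi=\frac1n\sum_{i=1}^n\phi(\psi_i)+o_{\mathbb P}(n^{-1/2}).$$

Hence, for fixed $f$, the limit law of $\sqrt n(\widehat\mu_\phi-\mathbb E\phi(\psi))$ is centered normal with variance $\mathbb Var\,\phi(\psi)$.

### 3.3. Optimality of the rate

For a set $\mathcal B$ of noise laws, define

$$\mathcal R_{n,\varepsilon}(\mathcal B)=\inf_{\widetilde f}\ \sup_{f\in\mathcal F,\ \mathrm{Law}(B)\in\mathcal B}\mathbb E\|\widetilde f-f\|^2 .$$

The infimum is over all estimators based on (3). They may depend on $\varepsilon$ and $\mathcal B$.

**Theorem 3.** *Assume $\mathbf H_1$, and fix $p\ge2$ and $A>0$. There is a symmetric law $Q\in\mathcal B_p^0$ with continuous paths, independent of $n$ and $\varepsilon$, such that*

$$\mathcal R_{n,\varepsilon}(\{Q\})\ge c\big(n^{-2\delta/(2\delta+d)}+\varepsilon^{2\delta}\big)\qquad\text{whenever }n\le\varepsilon^{-A}.$$

In this range and under the assumptions of Theorem 1, the problem with unknown noise is therefore no harder, up to constants, than the problem with the least favorable known noise. Other known laws may be easier than $Q$.

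### 3.4. The scalar case

Call $S$ *separable* if $S(z,u)=S_1(z)+S_2(u)$. The two inequalities in the next theorem are the dissipativity and monotonicity conditions of [6].

**Theorem 4.** *Let $d=1$, $\delta\ge2$, $p\ge\delta+1/2$ and $A>0$. Let $S$ be real analytic on $\mathbb R^2$, with $\partial_zS\le-M$ and $\partial_uS\le-M$ for some $M>0$.*

*(i) If $S$ is not separable, then $\mathbf H_1$–$\mathbf H_3$ hold and, for $n\le\varepsilon^{-A}$,*

$$\mathcal R_{n,\varepsilon}(\mathcal B_p)\asymp\mathcal R_{n,\varepsilon}(\mathcal B_p^0)\asymp n^{-2\delta/(2\delta+1)}+\varepsilon^{2\delta}.$$

*The upper bound holds for every $n$.*

*(ii) If $S$ is separable, then for all $n$ and $\varepsilon$,*

$$\mathcal R_{n,\varepsilon}(\mathcal B_p)\asymp n^{-2\delta/(2\delta+1)}+\varepsilon^{2},\qquad \mathcal R_{n,\varepsilon}(\mathcal B_p^0)\asymp n^{-2\delta/(2\delta+1)}+\varepsilon^{4}.$$

*For $n\le\varepsilon^{-A}$, the second rate is also that of $\mathcal R_{n,\varepsilon}(\mathcal B_p^G)$.*

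## 4. Examples

An analytic drift $S(z,u)=\boldsymbol S(z+u)$ is separable exactly when $\boldsymbol S$ is affine. The two drifts simulated in [6] therefore lie on opposite sides of Theorem 4. Take $\delta>2$.

1. For $\boldsymbol S(z)=-2z+3$ and unknown centered noise, the rate $n^{-2\delta/(2\delta+1)}$ is attainable if and only if $\varepsilon=\mathcal O(n^{-\delta/(4\delta+2)})$.
2. For $\boldsymbol S(z)=-z-z^3$, that rate is attained under the weaker condition $\varepsilon=\mathcal O(n^{-1/(2\delta+1)})$, even if the noise has an unknown mean function.

The assumptions can also be met in every dimension. Let

$$S(z,u)=1-\sum_{j=1}^du_jz^{2j-1},\qquad I\subset(0,\infty)^d .$$

Condition $\mathbf H_1$ is clear. The path $x_u$ determines $S(\cdot,u)$ on an interval, and $\partial_{u_i}x_u(t)\sim-t^{2i}/(2i)$ as $t\to0$. This gives $\mathbf H_2$.

At $t=0$, the functions $g_{u,j}$ and $\partial_{u_i}g_{u,j}$ vanish to the exact orders $2j$ and $2i+2j-1$. Let $\ell$ be the Taylor coefficient of order $2d+1$, corrected by a combination of those of orders $2,4,\dots,2d$ so that $\ell(g_{u,j})=0$ for all $j$. The matrix $(\ell(\partial_{u_i}g_{u,j}))$ has zero entries for $i+j>d+1$ and nonzero entries for $i+j=d+1$, so it is invertible. On the finite-dimensional span of these functions, $\ell$ is integration against a continuous weight. Every point of $I$ is thus curved.

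## 5. Conclusion

Under the curvature condition, the bias caused by a small noise can be removed to the full order allowed by the smoothness of $f$, without a model for the noise. For the scalar analytic drifts of Theorem 4 and $\delta>2$, this is possible exactly when the state and the effect interact in the drift.

Our estimator requires $\delta$, $L$ and $I$, and we have not studied its numerical computation. We also leave open whether $f$ is exactly identifiable at a fixed small $\varepsilon$. Theorem 1 identifies it up to $\mathcal O(\varepsilon^\delta)$ in $\mathbb L^2$, while Theorem 3 covers only sample sizes polynomial in $1/\varepsilon$.

## Appendix

By (4), the compact support and Poincaré's inequality, $\mathcal F$ is bounded in $H^l$. For $0<h\le1$, mollifying $f\in\mathcal F$ at a scale proportional to $h$ gives a function $f_h$ supported in $I_1$ with

$$\|f_h\|_{l+1}\le Ch^{\delta-l-1},\qquad \|f-f_h\|_l\le Ch^{\delta-l}.\tag{10}$$

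It follows that $\mathcal F$ is bounded in $H^a$ for every $a<\delta$. Since $\delta>d/2$, it is equicontinuous.

### Proof of Lemma 1

The map $(X,u)\mapsto X-\int_0^\cdot S(X,u)\,dv$ is smooth on $E\times U$. Its derivative in $X$ is the identity minus a Volterra operator, hence invertible. So $X(u,\omega)$ is smooth.

A least squares minimizer $y$ satisfies $\|x_y-x_u\|_{\mathbb L^2}\le2\|X(u,\omega)-x_u\|_{\mathbb L^2}$. By injectivity and compactness, $y$ is uniformly close to $u$ when $r$ is small. It is then interior to $I_2$ and solves

$$\int_0^T\big(X(u,\omega)-x_y\big)\nabla_yx_y\,dt=0.\tag{11}$$

At $(y,\omega)=(u,0)$, the derivative of the left side in $y$ is minus the Gram matrix of the $\partial_{u_i}x_u$, which is invertible. The implicit function theorem and the compactness of $I_1\times\{0\}$ give all the assertions except (5).

We now describe the Taylor coefficients at $\omega=0$, which are also needed for Lemma 2. Call an $\mathcal H_k$-valued function of $(u,\omega)$ *regular of degree $j$* if it is a finite sum of terms $\mathcal C(u)\omega^{\otimes j}$. Here $\mathcal C(u)$ has the form (1), with a kernel that is bounded together with each of its derivatives in $u$. Regularity is preserved by integration in a time variable and by multiplication by such kernels. It is also preserved by products and tensor products, under which degrees add.

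Let $X_j,\Psi_j,R_j$ be the coefficients of $\tau^j$ in the Taylor expansions of $X,\Psi,R$ evaluated at $(u,\tau\omega)$. Then

$$X_1=\omega+\int_0^\cdot\partial_zS(x_u,u)X_1\,dv,\qquad X_j=\int_0^\cdot\big(\partial_zS(x_u,u)X_j+P_j\big)\,dv\quad(j\ge2).$$

Here $P_j$ is a polynomial in $X_1,\dots,X_{j-1}$ with smooth coefficients, and is homogeneous of degree $j$ in $\omega$. By variation of constants and induction, $X_j$ is regular of degree $j$. Expanding (11) and inverting the Gram matrix gives the same property for $\Psi_j$. In particular, $\Psi_1=\int_0^Tw_u\omega\,dt$. Finally,

$$R=\omega+\int_0^\cdot\big(S(X,u)-S(X,\Psi)\big)\,dv .$$

Hence $R_j$ is regular of degree $j$, and $R_1=\omega-g_u\cdot\Psi_1$. □

### Proof of Lemma 2

By Lemma 1, $\Psi(\cdot,\omega)$ is a diffeomorphism of a convex neighborhood of $I_1$ onto its image. Let $\Psi_*$ be the associated push-forward of densities. On functions supported in $I_1$, it is bounded on $H^a$, uniformly in $\omega$, for all integers $a$ in the range used below. This follows from the chain rule for $a\ge0$ and by duality for $a<0$.

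Put $\mathcal T_k(\omega)\varphi=\Psi_*(R^{\otimes k}\varphi)$, so that $q_k(\varphi,\nu)=\int\mathcal T_k(\omega)\varphi\,\nu(d\omega)$. Differentiating against a test function gives, for $0\le\tau\le1$ and $j\le N+1$,

$$\partial_\tau^j\,\mathcal T_k(\tau\omega)\varphi=\sum_{|\alpha|\le j}(-\partial)^\alpha\,\Psi_*(c_\alpha\varphi),\tag{12}$$

where $\Psi$ is evaluated at $\tau\omega$. The functions $c_\alpha$ and their derivatives in $u$ are $\mathcal O(\|\omega\|_\infty^j)$. Therefore

$$\|\partial_\tau^j\,\mathcal T_k(\tau\omega)\varphi\|_{a-j}\le C\|\omega\|_\infty^j\|\varphi\|_a.\tag{13}$$

We have $\mathcal T_0(0)=\mathrm{Id}$ and $\mathcal T_k(0)=0$ for $k\ge1$. So (13) with $j=1$ gives (6). By (13) with $j=0$ and (10), the left side of (7) is at most

$$C\big(h^{s+l+1}\|f_h\|_{l+1}+h^{s+l}\|f-f_h\|_l\big)\le Ch^\beta .$$

Let $\mathcal E(\omega)\varphi$ be the remainder, at $\tau=1$, of the Taylor polynomial of degree $N$ of $\tau\mapsto\mathcal T_k(\tau\omega)\varphi$. Using (13) with $j=N+1$ and with $j=N$, we get

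$$\|\mathcal E(\omega)\varphi\|_{-s}\le C\min\big(\|\omega\|_\infty^{N+1}\|\varphi\|_{l+1},\ \|\omega\|_\infty^N\|\varphi\|_l\big).$$

Splitting $f$ as in (10) with $h=\|\omega\|_\infty$ yields $\|\mathcal E(\omega)f\|_{-s}\le C\|\omega\|_\infty^\beta$.

At $\tau=0$, $\Psi_*$ is the identity and the $c_\alpha$ in (12) are regular of degree $j$. For $1\le j\le N$, the $j$-th Taylor coefficient of $\mathcal T_k(\tau\omega)f$ is thus $\mathcal L_{kj}(f)\omega^{\otimes j}$, where

$$\mathcal L_{kj}(f)m=\sum_{|\alpha|\le j}(-\partial)^\alpha\big(f\,\mathcal C_\alpha(\cdot)m\big)$$

and each $\mathcal C_\alpha(u)$ is a finite sum of operators (1). By (2), $\|\mathcal L_{kj}(f)m\|_{-s}\le C\|f\|_l|m|_j$.

Since $R(u,\tau\omega)=\tau\Pi_u\omega+\mathcal O(\tau^2)$, the coefficients with $j<k$ vanish, and the one with $j=k$ is $f(u)(\Pi_u\omega)^{\otimes k}$. Integration with respect to $\nu$ gives (8). □

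### Proof of Lemma 3

Each $f\in\mathcal F$ has maximum at least $1/|I|$. By equicontinuity, there is a fixed finite family of open cubes in $I$ such that each $f\in\mathcal F$ is at least $1/(2|I|)$ on one of them. Fix such a cube $O$, a curved point $y_0\in O$ and a corresponding weight $w$. Put $F(y)=\Pi_y^{\otimes k}m$. By (2) and (5),

$$|\partial^\alpha F(y)|_k\le C_\alpha|m|_k,\qquad y\in I_1.\tag{14}$$

For $t\in[0,T]^k$ and $\theta\in\{-1,1\}^k$, define the signed measure

$$\ell_{\theta,t}=w(v)\,dv+\eta\sum_{i=1}^k\theta_i\,\delta_{t_i},$$

where $\delta_{t_i}$ is a Dirac mass. The map $y\mapsto\ell_{\theta,t}(g_y)$ is within $C\eta$, in $C^1(O)$, of a map with a nondegenerate zero at $y_0$. By the inverse function theorem, we can fix $\eta>0$ so that it has a zero $y\in O$ for every $\theta$ and $t$. At such a zero, (5) gives $\ell_{\theta,t}\circ\Pi_y=\ell_{\theta,t}$. Hence

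$$|\ell_{\theta,t}^{\otimes k}(m)|\le\sup_{y\in O}|\ell_{\theta,t}^{\otimes k}(F(y))| .$$

Since $m$ is symmetric, we have the polarization identity

$$2^kk!\,\eta^k\,m(t)=\sum_\theta\theta_1\cdots\theta_k\,\ell_{\theta,t}^{\otimes k}(m).$$

Indeed, the only terms that survive the sum over $\theta$ are those containing each $\theta_i\delta_{t_i}$ exactly once. Sobolev embedding in $y$ now gives

$$|m(t)|^2\le C\sum_\theta\sum_{|\alpha|\le d}\int_O\big|\ell_{\theta,t}^{\otimes k}(\partial^\alpha F(y))\big|^2dy .$$

The operator taking a function $m'$ to $t\mapsto\ell_{\theta,t}^{\otimes k}(m')$ is a finite sum of operators (1). Integrate with respect to $\lambda_k$, and then use (2), interpolation and (14):

$$|m|_k\le C\|F\|_{H^d(O)}\le C\|F\|_{\mathbb L^2(O)}^{1/(d+1)}\|F\|_{H^{d+1}(O)}^{d/(d+1)}\le C\|F\|_{\mathbb L^2(O)}^{1/(d+1)}|m|_k^{d/(d+1)} .$$

Thus $|m|_k\le C\|F\|_{\mathbb L^2(O)}\le C\|fF\|$. Since $l\ge1$, (14) also gives $\|fF\|_1\le C|m|_k$. The inequality

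$$\|fF\|\le\|fF\|_{-s}^{1/(s+1)}\|fF\|_1^{s/(s+1)}$$

completes the proof. □

### Proof of Proposition 1

Put $\varphi=f-f'$, $\sigma=\sigma(\nu)\vee\sigma(\nu')$ and $\Delta_j=m_j(\nu)-m_j(\nu')$. Apply (6) to $\widetilde q_k(\varphi,\nu)$, and (8) to $\widetilde q_k(f',\nu)$ and $\widetilde q_k(f',\nu')$. This gives, in $H^{-s}$,

$$\widetilde q_k(f,\nu)-\widetilde q_k(f',\nu')=\sum_{j=k\vee1}^N\mathcal L_{kj}(f')\Delta_j+\mathcal O\big(\sigma\|\varphi\|_{1-s}+\sigma^\beta\big).\tag{15}$$

For $k\ge1$, Lemma 3 yields

$$|\Delta_k|_k\le C\Big(D_k+\sum_{j=k+1}^N|\Delta_j|_j+\sigma\|\varphi\|_{1-s}+\sigma^\beta\Big).$$

By downward induction from $k=N$, we get $\sum_{k=1}^N|\Delta_k|_k\le C(D+\sigma\|\varphi\|_{1-s})$. By (15) with $k=0$, the left side of (9) satisfies a bound of the same form.

Splitting the frequencies at $1/h$ and using (10), we have

$$\|\varphi\|_{1-s}\le C\big(h^{-1}\|\varphi\|_{-s}+h^{\beta-1}\big),\qquad 0<h\le1 .$$

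Since $\|\varphi\|_{-s}$ is bounded, optimizing in $h$ gives $\|\varphi\|_{1-s}\le C\|\varphi\|_{-s}^{1-1/\beta}$. By Young's inequality,

$$C\sigma\|\varphi\|_{1-s}\le\eta\|\varphi\|_{-s}+C_\eta\sigma^\beta,$$

which proves (9). For the last assertion, write $f=q_0(f,\nu)-\widetilde q_0(f,\nu)$, do the same for $f'$, and take $\eta=1/2$. □

### Proof of Theorem 1

We keep $\Lambda\ge1$ general until the last step. Let $\nu\in\mathcal N$ be the law of $\varepsilon B\,\mathbb 1_{\{\|\varepsilon B\|_\infty\le r\}}$. Then $\sigma(\nu)\le\varepsilon$, and the discarded event has probability at most $C\varepsilon^p$. As the residuals are bounded, $\mathbb E[e^{i\xi\cdot\widehat\psi_1}\widehat R_1^{\otimes k}]$ differs from the Fourier transform of $q_k(f,\nu)$ by at most $C\varepsilon^p$, uniformly in $\xi$. By Lemma 1 and the boundedness of both statistics,

$$|\widehat\psi_i-\psi_i|+\|\widehat R_i\|_\infty\le C\varepsilon\|B^i\|_\infty.\tag{16}$$

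Put $Z_k=\|\widehat q_{k,h_n}-\mathbb E\widehat q_{k,h_n}\|_{-s}$. Plancherel's theorem, independence and (16) give

$$\mathbb EZ_0^2\le C\rho_n,\qquad \mathbb EZ_k^2\le C\varepsilon^2\rho_n\quad(k\ge1).\tag{17}$$

Let $h_*=h_n\vee\varepsilon$ and $Z=\sum_{k=1}^NZ_k+h_*^\beta$. Increasing $h$ removes frequencies and so cannot increase the norms involved. For $h\ge h_*$, since $p\ge\beta+d/2$,

$$\|\widehat q_{k,h}-G_h\star q_k(f,\nu)\|_{-s}\le Z_k+C\varepsilon^ph^{-d/2}\le Z_k+C\varepsilon^\beta.\tag{18}$$

Comparison with $(h_*,f,\nu)$ gives

$$\widehat\Gamma:=\Gamma(\widehat h,\widehat f,\widehat\nu)\le Z_0+C\Lambda Z+1/n.\tag{19}$$

Define $D_k$ and $D$ with $(f',\nu')=(\widehat f,\widehat\nu)$, and put $\bar h=\widehat h\vee h_*$. Using (7) and (18) at $\bar h$, and then $\bar h\ge\widehat h$, we obtain

$$D_k\le Z_k+C\bar h^\beta+\|\widehat q_{k,\widehat h}-G_{\widehat h}\star q_k(\widehat f,\widehat\nu)\|_{-s}.$$

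By the definition of $\Gamma$,

$$D_0\le Z_0+C(Z+\widehat\Gamma),\qquad D\le C(Z+\widehat\Gamma/\Lambda).\tag{20}$$

For $\Lambda=1$, Proposition 1 gives $\|\widehat f-f\|_{-s}\le C(Z_0+Z+1/n)$. Since $h_n^{2\beta}+1/n\le C\rho_n$, the theorem follows from (17). □

### Proof of Theorem 2

Here $\rho_n\le C/n$, $\varepsilon\le n^{-1/A}$ and $h_*^\beta\le n^{-1/2-c}$. By (17), $Z_0=\mathcal O_{\mathbb P}(n^{-1/2})$ and $\Lambda Z=o_{\mathbb P}(n^{-1/2})$. Then (19), (20) and Proposition 1 give

$$D=o_{\mathbb P}(n^{-1/2}),\qquad \|\widehat f-f\|_{-s}=\mathcal O_{\mathbb P}(n^{-1/2}).$$

As $\eta$ is arbitrary in (9),

$$\|\widetilde q_0(\widehat f,\widehat\nu)-\widetilde q_0(f,\nu)\|_{-s}=o_{\mathbb P}(n^{-1/2}).$$

Only the values of $\phi$ on $I_2$ matter, so we may assume $\phi\in H^s$. We can then replace $\widetilde q_0(\widehat f,\widehat\nu)$ by $\widetilde q_0(f,\nu)$ in $\widehat\mu_\phi$ at a cost of $o_{\mathbb P}(n^{-1/2})$.

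Finally, the average of $\phi(\widehat\psi_i)-\phi(\psi_i)$ has mean $\int\phi\,\widetilde q_0(f,\nu)+\mathcal O(\varepsilon^p)$. By (16), its variance is $\mathcal O(\varepsilon^2/n)$. Both errors are negligible at the scale $n^{-1/2}$. □

### Proof of Theorem 3

Let $J\subset\operatorname{int}I$ be a closed cube on which $f_0\ge c$.

For any fixed noise law, the data are a randomization of $\psi_1,\dots,\psi_n$. The bound $cn^{-2\delta/(2\delta+d)}$ therefore follows from the classical one for direct observations. Explicitly, add to $f_0$ signed bumps of integral zero and height $ch_n^\delta$ on $\asymp h_n^{-d}$ disjoint cubes in $J$, and apply Assouad's lemma [17, Theorem 2.12].

To obtain the term $\varepsilon^{2\delta}$, we hide an oscillating perturbation of $f_0$, as in the lower bounds for deconvolution [18]. In this proof, $g_u$ denotes the first component of the vector defined in Section 3, and $\mathbf e$ is the first basis vector of $\mathbb R^d$.

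*Step 1: construction of the noise.* Multiply $u\mapsto g_u$ by a smooth cutoff equal to $1$ on $J$, and expand it in a real Fourier series in $u$. On $J$ this gives

$$g_u=\sum_{j\ge1}a_j(u)\gamma_j,\qquad |a_j|\le1,\quad\|\gamma_j\|_\infty\le Cj^{-4},$$

with continuous functions $\gamma_j$ vanishing at $0$.

Let $\xi_j$ be i.i.d., with an even Schwartz density whose Fourier transform is supported in $[-1,1]$. Such a density is obtained by squaring a real even Schwartz function with spectrum in $[-1/2,1/2]$. Let $W$ be an independent Brownian motion, and let $Q$ be the law of

$$B=c_0(W+V),\qquad V=\sum_{j\ge1}j^2\xi_j\gamma_j .$$

All moments of $\|B\|_\infty$ are finite, and we choose $c_0>0$ so that $Q\in\mathcal B_p^0$.

Let $\ell$ be a continuous linear functional on $C[0,T]$ with $\mathbb Ee^{i\ell(B)}\ne0$. Then $c_0j^2|\ell(\gamma_j)|\le1$ for all $j$. Hence $|\ell(g_u)|\le2/c_0$ for all $u\in J$.

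Put $\kappa=6/c_0$. Choose a real Schwartz function $K$ whose Fourier transform equals $1$ on $[-\kappa/3,\kappa/3]$ and vanishes outside $[-2\kappa/3,2\kappa/3]$. Comparing characteristic functionals gives the identity of finite signed measures

$$\mathrm{Law}(B)=\int K(v)\,\mathrm{Law}(B+vg_u)\,dv,\qquad u\in J.\tag{21}$$

*Step 2: a slowly varying family of laws.* Replace $S$ by a compactly supported smooth function that agrees with it near $\{(x_u(t),u):u\in J,\ t\le T\}$. For $u\in J$, the solution is unchanged when $\|\varepsilon B\|_\infty$ is below a fixed constant. Its law therefore changes in total variation by $\mathcal O(\varepsilon^k)$ for every $k$.

Let $F$ be a measurable functional with $|F|\le1$, and put

$$P(u,z)=\mathbb E\,F\big(X(u,\varepsilon B+zg_u)\big).$$

We claim that, for $|\zeta|\le1$ and $y-\sqrt\varepsilon\,\zeta\mathbf e\in J$,

$$\Big|\frac{d^j}{d\zeta^j}P\big(y-\sqrt\varepsilon\,\zeta\mathbf e,\ \sqrt\varepsilon\,\zeta\big)\Big|\le C_j,\qquad j\ge0.\tag{22}$$

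Write $z=\sqrt\varepsilon\,\zeta$ and $u=y-z\mathbf e$. The process in question is driven by $\varepsilon B$ and has drift

$$b_\zeta(t,x)=S(x,u)+z\,\dot g_u(t),\qquad \dot g_u(t)=(\partial_{u_1}S)(x_u(t),u).$$

In $\partial_\zeta b_\zeta$, the two leading terms cancel at $x=x_u(t)$. Thus

$$|\partial_\zeta b_\zeta(t,x)|\le C\sqrt\varepsilon\,\big(|x-x_u(t)|+\sqrt\varepsilon\big),\qquad |\partial_\zeta^jb_\zeta|\le C_j\varepsilon\quad(j\ge2).$$

Gronwall's lemma gives $\|X-x_u\|_\infty\le C(\varepsilon\|B\|_\infty+\sqrt\varepsilon)$. Consequently, along the solution,

$$\varepsilon^{-1}|\partial_\zeta^jb_\zeta(t,X(t))|\le C_j(1+\|B\|_\infty),\qquad j\ge1.\tag{23}$$

Conditionally on $V$, Girsanov's theorem gives the likelihood ratio of $\zeta'$ to $\zeta$ as

$$\exp\Big(\int_0^T\vartheta\,dW-\frac12\int_0^T\vartheta^2dt\Big),\qquad \vartheta=\frac{(b_{\zeta'}-b_\zeta)(t,X(t))}{c_0\varepsilon}.$$

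For fixed $\varepsilon$, the function $\vartheta$ and its derivatives in $\zeta'$ are bounded, so we may differentiate under the expectation. At $\zeta'=\zeta$, the derivatives of the ratio are polynomials in $\int\partial^j\vartheta\,dW$ and $\int\partial^i\vartheta\,\partial^j\vartheta\,dt$ with $i,j\ge1$. By (23) and the Burkholder–Davis–Gundy inequality, their moments are bounded uniformly in $\varepsilon$. This proves (22).

*Step 3: the perturbation.* Fix a nonzero real $\chi\in C_c^\infty(\operatorname{int}J)$ and put

$$\varphi_\varepsilon(u)=\varepsilon\,\partial_{u_1}\big(\chi(u)\sin(\kappa u_1/\varepsilon)\big)=\operatorname{Re}\big(\chi_\varepsilon(u)e^{i\kappa u_1/\varepsilon}\big),\qquad \chi_\varepsilon=\kappa\chi-i\varepsilon\,\partial_{u_1}\chi .$$

By (21) and the substitution $y=u+\varepsilon v\mathbf e$,

$$\int\chi_\varepsilon(u)e^{i\kappa u_1/\varepsilon}P(u,0)\,du=\iint e^{i\kappa y_1/\varepsilon}K(v)e^{-i\kappa v}H_y(\sqrt\varepsilon\,v)\,dv\,dy,$$

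where

$$H_y(\zeta)=\chi_\varepsilon(y-\sqrt\varepsilon\,\zeta\mathbf e)\,P(y-\sqrt\varepsilon\,\zeta\mathbf e,\sqrt\varepsilon\,\zeta).$$

The region $|v|>\varepsilon^{-1/2}$ contributes less than any power of $\varepsilon$, because $K$ is a Schwartz function. In the remaining region, $y$ ranges over a bounded set, and (22) bounds the derivatives of $H_y$.

Expand $H_y$ at $0$ to degree $k-1$. All moments of $K(v)e^{-i\kappa v}$ vanish, since the Fourier transform of $K$ is zero near $\pm\kappa$. The moments truncated at $|v|\le\varepsilon^{-1/2}$ are therefore smaller than any power of $\varepsilon$. The Taylor remainder contributes $\mathcal O(\varepsilon^{k/2})$. Hence, for every $k$ and uniformly in $F$,

$$\Big|\int\varphi_\varepsilon(u)P(u,0)\,du\Big|\le C_k\varepsilon^{k/2}.\tag{24}$$

By the first paragraph of Step 2, (24) also holds for the original drift.

We have $\int\varphi_\varepsilon=0$, $\|\varphi_\varepsilon\|_\infty\le C$ and $\|\varphi_\varepsilon\|_j\le C_j\varepsilon^{-j}$. So $f_1=f_0+c_1\varepsilon^\delta\varphi_\varepsilon$ belongs to $\mathcal F$ for small $c_1>0$. Also $\|\varphi_\varepsilon\|\ge c$ on $(0,1]$, since this norm is positive, continuous in $\varepsilon$, and has a positive limit at $0$.

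Take $k\ge2A$ in (24). For $n\le\varepsilon^{-A}$, the total variation distance between the laws of the samples under $f_0$ and $f_1$ is at most $c_1C_k\,n\,\varepsilon^{\delta+k/2}$. This is at most $1/2$ for small $c_1$. Since $\|f_1-f_0\|\ge c\varepsilon^\delta$, the two-point bound [17, Theorem 2.2] gives a risk of at least $c\varepsilon^{2\delta}$. □

### Proof of Theorem 4

Condition $\mathbf H_1$ is immediate. Condition $\mathbf H_2$ follows from $\dot x_u(0)=S(0,u)$ and $\partial_uS\le-M$.

(i) Suppose that $\mathbf H_3$ fails. Then $\partial_ug_u$ is a multiple of $g_u$ for all $u$ in some open interval. For each $t\le T$, the ratio

$$\frac{\dot g_u(t)}{\dot g_u(0)}=\frac{(\partial_uS)(x_u(t),u)}{(\partial_uS)(0,u)}$$

is therefore constant in $u$ on that interval. It is analytic in $u\in\mathbb R$, so it is constant on $\mathbb R$.

Since $\partial_uS\le-M$, there is a unique $u_*$ with $S(0,u_*)=0$. At this point $x_{u_*}\equiv0$, so the ratio equals $1$. For $u\ne u_*$, the path $x_u$ covers a nondegenerate interval. Analyticity in $z$ then gives $\partial_uS(z,u)=\partial_uS(0,u)$ for all $z$, so $S$ is separable.

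A nonseparable drift thus satisfies $\mathbf H_3$, and Theorems 1 and 3 give (i).

(ii) For the upper bounds, take $s=0$ and use the ordinary estimator $\widehat q_{0,h_*}$. Inequalities (7), (8), (17) and (18) do not require $\mathbf H_3$. As $\delta\ge2$ and $|m_j(\nu)|_j\le C\varepsilon^j$, they give

$$\mathbb E\|\widehat q_{0,h_*}-f\|^2\le C\big(n^{-2\delta/(2\delta+1)}+|m_1(\nu)|_1^2+\varepsilon^4\big).$$

In general $|m_1(\nu)|_1\le C\varepsilon$. If $B$ is centered, then

$$|m_1(\nu)|_1\le C\,\mathbb E\big[\|\varepsilon B\|_\infty\mathbb 1_{\{\|\varepsilon B\|_\infty>r\}}\big]\le C\varepsilon^2 .$$

For the lower bounds, the term in $n$ was obtained for every noise law in the proof of Theorem 3. Write $S=S_1(z)+S_2(u)$, where $S_2$ is a diffeomorphism of $\mathbb R$. Let $\psi\sim f_0$, and let $\zeta$ be independent of $\psi$ with $|\zeta|\le1/\varepsilon$. The following two models produce the same trajectory:

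- the effect $\psi$ with the noise $B(t)=c_1\zeta t$;
- the effect $S_2^{-1}(S_2(\psi)+c_1\varepsilon\zeta)$ with zero noise.

For small $c_1$, the density $f_1$ of the second effect is a mixture of densities supported in $I$ and close to $f_0$ in $C^{l+1}$. Hence $f_1\in\mathcal F$. Let $\Phi$ be the characteristic function of $S_2(\psi)$. A change of variables and Plancherel's theorem give

$$\|f_1-f_0\|^2\ge c\int_{-1}^1|\Phi(\xi)|^2\,\big|1-\mathbb Ee^{ic_1\varepsilon\xi\zeta}\big|^2d\xi.\tag{25}$$

For $\zeta=1$, this is at least $c\varepsilon^2$. For a symmetric sign $\zeta$, the noise is centered and (25) is at least $c\varepsilon^4$. Both noises belong to $\mathcal B_p$ when $c_1$ is small, which proves the first two lower bounds.

For $\mathcal B_p^G$, use a standard normal $\zeta$ in the first model and $\zeta\mathbb 1_{\{|\zeta|\le1/\varepsilon\}}$ in the second. Then (25) is again at least $c\varepsilon^4$. The two samples differ with probability at most $2\varepsilon^{-A}e^{-1/(2\varepsilon^2)}$. This is below $1/2$ for small $\varepsilon$, and the two-point bound applies. For the remaining values of $\varepsilon$, the sample size $n\le\varepsilon^{-A}$ is bounded and the term in $n$ suffices. □
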